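\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title[Many-Sample Tests Based on Optimal Matching]{A Sharp Phase Transition and Optimal Distribution-Free Tests for Many Samples Based on Optimal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multisample cross-match tests compare $K$ distributions through the matrix that counts the edges of a minimum matching between each pair of samples. We determine what this matrix can detect when $K\to\infty$ and each class has a fixed number $n\ge2$ of observations in a separable metric space. The matrix defines a graph on the classes, whose cycle counts are asymptotically independent Poisson variables. Their means are given by the spectrum of a Henze--Penrose operator. From this we find the exact asymptotic maximin power among all tests based on the matrix. Against alternatives with squared maximal correlation at least $\lambda$, it equals one if and only if $(n-1)\lambda^2\ge1$. Below this Kesten--Stigum threshold it is approached by explicit, exactly distribution-free cycle tests. Against alternatives separated in chi-squared divergence, the plain cross-match test is maximin. Its Mahalanobis version is inconsistent against every alternative in our class. Matching the pairs again, until the groups have size $b$, moves the threshold to exactly $(n-1)(b-1)\lambda^2=1$. This yields a test with finite-sample level that is consistent with only two observations per class.
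\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Suppose that independent samples are drawn from distributions $F_1,\ldots,F_K$ on a metric space, and that we wish to test
\begin{equation}\label{eq:H0}
H_0:\ F_1=\cdots=F_K\qquad\text{against}\qquad H_1:\ \text{the distributions are not all equal.}
\end{equation}
On the line, rank tests such as that of Kruskal and Wallis \cite{KW} are exactly distribution-free. In general spaces, ranks are usually replaced by a geometric graph on the pooled sample, following Friedman and Rafsky \cite{FR}. Rosenbaum \cite{Ros} observed that the minimum non-bipartite matching retains the distribution-free property. Arias-Castro and Pelletier \cite{AP} proved that his two-sample test is consistent.

For $K$ samples the matching produces a \emph{count matrix} $(a_{st})$, where $a_{st}$ is the number of matched pairs joining classes $s$ and $t$. Petrie \cite{Pet} used the sum of the entries above the diagonal, which gives the multisample cross-match (MCM) test. Agarwal, Mukherjee, Bhattacharya and Zhang \cite{AMBZ} proposed a Mahalanobis form in these entries (the MMCM test), in order to gain power when there are many classes. For fixed $K$ they proved consistency and a central limit theorem under alternatives, and they found that the normalized matrix converges to a matrix of Henze--Penrose integrals \cite{HP}. Later work includes a graph-based measure of dissimilarity between several distributions \cite{HS} and two-sample tests based on optimal derangements \cite{GSBG}. These results keep the number of classes fixed, and they do not say which function of the count matrix is best.

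The regime with many classes is now common in single cell genomics. A genome-scale perturbation screen compares thousands of classes, with far fewer cells per class than there are classes \cite{Rep}. Rank and kernel procedures for large $K$ have been studied in \cite{BB,ZH,Kim}, among others. To our knowledge, it was not known whether any test based on the count matrix is consistent as classes of a given size accumulate.

We answer both questions for classes of a fixed size $n$ whose distributions are drawn from a population. The answers depend on the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ of the population version of the Henze--Penrose matrix, apart from its trivial eigenvalue $1$. Regard the count matrix as the adjacency matrix of a graph on the classes. We show that its number of $k$-cycles is asymptotically Poisson with mean
\[
\frac{(n-1)^k}{2k}\Big(1+\sum_{j\ge1}\lambda_j^k\Big)
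\]
(Theorem \ref{thm:cycles}). The MCM and MMCM tests use only cycles of length one and two, so their power stays below one however many classes are observed (Proposition \ref{ppn:mmcm}). Longer cycles give a consistent test whenever $(n-1)\lambda_1^2\ge1$ (Theorem \ref{thm:cons}). For an equal mixture of any two distributions this condition is also necessary (Corollary \ref{cor:two}). Our main result, Theorem \ref{thm:main}, gives the exact maximin power and the optimal tests for two natural measures of separation. The theory extends to the blocks of size $b$ obtained by matching repeatedly, with $n-1$ replaced by $(n-1)(b-1)$. Combining all block sizes removes the threshold.

The threshold is of Kesten--Stigum type \cite{KS}, and the closest mathematical work concerns the stochastic block model. Mossel, Neeman and Sly \cite{MNS} found its detection threshold using short cycles and the small subgraph conditioning method of Robinson and Wormald, in the form given by Janson \cite{Jan}. We follow that scheme. General, bipartite and regular block models are treated in \cite{BMNN,FP,CLMS}, and optimal tests based on cycles in \cite{BM}. The use of operator norms to control moments on regular graphs appears in \cite{GSV}.

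Those results do not apply directly here. Our edges are chosen by a global optimization, and the numbers of edges between different kinds of classes are known only up to an error of smaller order than the sample size. We use exchangeability in two ways to overcome this. It expresses the probability of a given cycle through averages over the whole matching. It also permits a second moment calculation conditional on the unknown edge counts. The only geometric fact needed is that most matched pairs are close.

\section{Many-sample distribution-free tests based on optimal matching}\label{sec:tests}

Let $\mathcal X$ be a separable metric space. Each class $s\in[K]$ contributes $n\ge2$ independent observations from $F_s$. Write $Z_1,\ldots,Z_N$ for the pooled sample, where $N=nK$. Fix a power of two $b\ge2$. Unless stated otherwise, $n$ and $b$ are fixed and $K\to\infty$ along values for which $m:=N/b$ is an integer. Put
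\[
\kappa:=(n-1)(b-1),\qquad \mu_k:=\frac{\kappa^k}{2k}.
\]

\begin{defn}\label{def:blocks}
Attach an independent uniform variable to each observation, and list the sample in increasing order of these variables. All ties below are broken by a fixed rule applied to this list. Start with $N$ singleton groups. In each round, find a minimum weight perfect matching of the current groups and merge the matched groups. The weight of a pair of groups is the diameter of their union. The $m$ groups obtained after $\log_2b$ rounds are called \emph{blocks}.

Number the blocks in uniformly random order. The \emph{count array} $\bm A=(A_{s\ell})$ records the number of observations of class $s$ in block $\ell$.
\end{defn}

For $b=2$ the blocks are the pairs of the minimum non-bipartite matching, and $\bm A$ carries the same information as the count matrix $(a_{st})$. Pairing the pairs is a familiar device in experimental design \cite{BRS}.

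The array defines a bipartite multigraph, in which each observation is an edge joining its class to its block. Let $C_k$ be the number of cycles of this multigraph that pass through exactly $k$ classes and $k$ blocks. For $b=2$,
\[
C_1=\sum_s a_{ss},\qquad C_2=\sum_{s<t}\binom{a_{st}}2 .
\]
We consider the following tests.
\begin{itemize}
\item The MCM test \cite{Pet} has $b=2$ and rejects for small values of $\sum_{s<t}a_{st}=N/2-C_1$.
\item The MMCM test \cite{AMBZ} has $b=2$ and rejects for large values of
\[
S_{K,N}:=(\bm a-\E_0\bm a)^\top\mathrm{Cov}_0(\bm a)^{-1}(\bm a-\E_0\bm a),\qquad \bm a:=(a_{st})_{s<t}.
\]
Here and below the subscript $0$ refers to $H_0$.
\item For a nonnegative sequence $\bm\tau=(\tau_1,\tau_2,\ldots)$, the \emph{cycle test} of order $k$ rejects for large values of
\[
T_k(\bm\tau):=\sum_{l=1}^kC_l\log(1+\tau_l).
\]
For fixed $k$, this takes $O(N)$ operations once the blocks are known.
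\end{itemize}

\subsection{Exact Null Distribution}

The following proposition is the analogue for blocks of the null law in \cite{Ros,AMBZ}.

\begin{ppn}\label{ppn:null}
Under $H_0$ the blocks form a uniformly random partition of $[N]$ into sets of size $b$. For every nonnegative integer array $(x_{s\ell})$ with row sums $n$ and column sums $b$,
\[
\P_0\big(\bm A=(x_{s\ell})\big)=\frac{(n!)^K(b!)^m}{N!\prod_{s,\ell}x_{s\ell}!}.
\]
\end{ppn}

\begin{proof}
The observations, together with their uniform variables, are exchangeable. The construction commutes with permutations of their indices, so the partition is uniform. There are $N!/(b!)^m$ ordered partitions, of which $(n!)^K/\prod x_{s\ell}!$ produce the given array.
\end{proof}

Every function of $\bm A$ is therefore exactly distribution-free. Fix $\alpha\in(0,1)$. We calibrate the tests above to have level exactly $\alpha$, randomizing at the critical value. A \emph{level $\alpha$ sequence} is any sequence of randomized tests $\psi_K(\bm A)$ with $\limsup_K\E_0\psi_K\le\alpha$.

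\subsection{Asymptotic Distribution}

An \emph{alternative} consists of a probability space $(\Theta,\Pi)$ and a measurable family $(F_\theta)_{\theta\in\Theta}$ of distributions on $\mathcal X$. The class effects $\theta_1,\ldots,\theta_K$ are i.i.d.\ from $\Pi$. Given these, class $s$ is sampled from $F_{\theta_s}$. We denote the alternative by $\Pi$.

\begin{defn}\label{def:reg}
The alternative is \emph{regular} if there are a finite measurable partition $\Theta=\Theta_1\cup\cdots\cup\Theta_q$ with $p_\sigma:=\Pi(\Theta_\sigma)>0$, probability measures $\nu_\sigma$, and a number $\delta>0$ such that
\[
2\delta\,\nu_\sigma\le F_\theta\le\delta^{-1}\nu_\sigma\qquad\text{for all }\theta\in\Theta_\sigma .
\]
\end{defn}

This includes the null, every finite family of distributions, and every family with uniformly bounded likelihood ratios. No continuity, moment or dimension assumption is made, and the distributions may be discrete.

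Let $\phi:=\int F_\theta\,\Pi(\mathrm d\theta)$ and $g_\theta:=\mathrm dF_\theta/\mathrm d\phi$. For a regular alternative these densities are uniformly bounded. The \emph{Henze--Penrose kernel} is
\[
W(\theta,\theta'):=\int g_\theta\,g_{\theta'}\,\mathrm d\phi .
\]
It defines a positive semidefinite, trace class Markov operator on $L^2(\Pi)$. Let $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$ be its eigenvalues on functions of mean zero, and put
\[
\tau_k(\Pi):=\sum_{j\ge1}\lambda_j^k,\qquad \bm\tau(\Pi):=(\tau_k(\Pi))_{k\ge1}.
\]
Then $\lambda_1$ is the squared maximal correlation between an observation and the effect of its class. The trace
\[
\tau_1(\Pi)=\int\chi^2(F_\theta\,\|\,\phi)\,\Pi(\mathrm d\theta)
\]
is the mean chi-squared divergence. Each of these vanishes exactly when $F_\theta=\phi$ almost surely.

\begin{thm}\label{thm:cycles}
Under every regular alternative $\Pi$, and for every fixed $k$,
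\[
(C_1,\ldots,C_k)\xrightarrow{D}\bigotimes_{l=1}^k\Poi\big(\mu_l(1+\tau_l(\Pi))\big).
\]
\end{thm}

The proof is in Appendix \ref{app:cycles}. Under the null, this is the classical Poisson limit for cycles in a configuration model \cite{Bol}.

Write $\mathbf Q_{\bm\tau}:=\bigotimes_{l\ge1}\Poi(\mu_l(1+\tau_l))$. Let $\beta_\alpha(\bm\tau)$ be the power of the level $\alpha$ Neyman--Pearson test of $\mathbf Q_{\bm0}$ against $\mathbf Q_{\bm\tau}$. Let $\beta_{\alpha,k}(\bm\tau)$ be the corresponding power when only the first $k$ coordinates are observed. Approximating a test by cylinder functions in $L^1(\mathbf Q_{\bm0}+\mathbf Q_{\bm\tau})$ shows that $\beta_{\alpha,k}(\bm\tau)\uparrow\beta_\alpha(\bm\tau)$.

By Kakutani's dichotomy, the two product measures are equivalent if $\sum_l\mu_l(\sqrt{1+\tau_l}-1)^2$ is finite, and singular otherwise. For $\tau_l=\sum_j\lambda_j^l$ we have $\lambda_1^l\le\tau_l\le\tau_1\lambda_1^{l-1}$. Hence
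\begin{equation}\label{eq:kakutani}
\beta_\alpha(\bm\tau)=1\quad\Longleftrightarrow\quad\kappa\lambda_1^2\ge1 .
\end{equation}

\subsection{Consistency}

The next theorem gives two tests that need no knowledge of the alternative. The first uses one block size and cycles of many lengths. The second uses the shortest cycles and many block sizes.

\begin{thm}\label{thm:cons}
The following tests have level at most $\alpha$ for every $K$ and every null distribution.
\begin{itemize}
\item[(a)] Let $\tau_l^*:=\kappa^{-l/2}$. Using \eqref{eq:kakutani}, choose $k_1<k_2<\cdots$ with $\beta_{\alpha2^{-i},k_i}(\bm\tau^*)\ge1-1/i$. Reject if the test based on $T_{k_i}(\bm\tau^*)$ rejects at level $\alpha2^{-i}$ for some $i$ with $k_i\le\log\log K$. The power tends to one against every regular alternative with $\kappa\lambda_1^2\ge1$.
\item[(b)] For each $1\le j\le\log_2K$, form blocks of size $2^j$ from the first $2^j\lfloor K/2^j\rfloor$ classes. Reject if, for some $j$, the test based on $C_1$ rejects at level $\alpha2^{-j}$. For every $n\ge2$, the power tends to one against every regular alternative with $\lambda_1>0$.
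\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:cons}.

\section{Optimality and Power Comparisons}\label{sec:power}

In this section we compare the cycle tests with all other tests based on the count array. We first find the power envelope at a given alternative, then solve the maximin problem, and finally return to the MCM and MMCM tests.

\subsection{The Power Envelope}

Suppose that $\Theta=[q]$, with positive probabilities $p=(p_1,\ldots,p_q)$. We call $\theta_s$ the \emph{type} of class $s$ and of its observations. The limiting law of the types in a randomly ordered block turns out to be
\[
\gamma(w):=\int\prod_{t=1}^bp_{w_t}g_{w_t}\,\mathrm d\phi,\qquad w\in[q]^b .
\]
We use the following condition of hypercontractive type.
\begin{itemize}
\item[(H)] All $\gamma(w)$ are positive. Moreover, there is $1\le r<n/(n-1)$ such that
\[
\E\prod_{t=1}^bf(w_t,w_t')^{1/r}\le1
\]
whenever $f$ is the density, relative to $p\otimes p$, of a coupling of $p$ with itself. Here $w$ and $w'$ are independent with law $\gamma$.
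\end{itemize}

\begin{thm}\label{thm:env}
If \textup{(H)} holds, then $\kappa\lambda_1^2<1$, and every level $\alpha$ sequence satisfies
\[
\limsup_{K\to\infty}\E_\Pi\psi_K\le\beta_\alpha(\bm\tau(\Pi))<1 .
\]
The limiting power of the test based on $T_k(\bm\tau(\Pi))$ increases to this bound as $k\to\infty$.
\end{thm}

The proof is in Appendix \ref{app:env}. For the ordinary matching and two equally likely types, (H) holds all the way up to the threshold. Write $\bm\tau_\lambda:=(\lambda,\lambda^2,\lambda^3,\ldots)$.

\begin{cor}\label{cor:two}
Let $b=2$. Let $\Pi$ be uniform on $\{-1,+1\}$, where $F_-$ and $F_+$ are any two distributions on $\mathcal X$, and put
\[
\lambda:=\frac12\int\frac{(\mathrm dF_+-\mathrm dF_-)^2}{\mathrm dF_++\mathrm dF_-}.
\]
\begin{itemize}
\item[(a)] The supremum of $\limsup_K\E_\Pi\psi_K$ over level $\alpha$ sequences is $\beta_\alpha(\bm\tau_\lambda)$. A consistent test based on the count matrix exists if and only if $(n-1)\lambda^2\ge1$.
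\item[(b)] If $(n-1)\lambda^2<1$, then every estimator $\hat{\bm\theta}(\bm A)\in\{-1,+1\}^K$ satisfies $K^{-1}\sum_s\hat\theta_s\theta_s\to0$ in probability.
\end{itemize}
\end{cor}

Part (b) bears on the problem, raised in \cite{AMBZ}, of finding the classes responsible for a rejection. Below the threshold, the count matrix cannot sort the classes better than a random guess.

\subsection{Maximin Tests}

We now state the main result. For a set $\mathcal P$ of regular alternatives, define the maximin power
\[
\mathcal M_\alpha(\mathcal P):=\sup_{(\psi_K)}\ \inf_{\Pi\in\mathcal P}\ \liminf_{K\to\infty}\E_\Pi\psi_K,
\]
where the supremum is over all level $\alpha$ sequences.

\begin{thm}\label{thm:main}
Let $\mathcal X$ be an infinite separable metric space, let $n\ge2$, and let $b\ge2$ be a power of two.
\begin{itemize}
\item[(a)] For every $\lambda\in(0,1)$,
\[
\mathcal M_\alpha\big(\{\Pi:\lambda_1(\Pi)\ge\lambda\}\big)=\beta_\alpha(\bm\tau_\lambda).
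\]
This equals one if and only if $(n-1)(b-1)\lambda^2\ge1$. The tests based on $T_k(\bm\tau_\lambda)$ approach the maximin power as $k\to\infty$.
\item[(b)] For every $\chi>0$, the value $\mathcal M_\alpha(\{\Pi:\tau_1(\Pi)\ge\chi\})$ is the power of the level $\alpha$ Neyman--Pearson test of $\Poi(\kappa/2)$ against $\Poi((1+\chi)\kappa/2)$. It is attained by rejecting for large $C_1$. In particular, for $b=2$ the MCM test is maximin for all $\chi$ simultaneously.
\end{itemize}
\end{thm}

Corollary \ref{cor:two} and Theorem \ref{thm:main} are proved in Appendix \ref{app:main}. The least favorable spectra lie at opposite extremes. In (a) there is one nonzero eigenvalue, and cycles of every length are informative. In (b) the trace is spread over many small eigenvalues, and only $C_1$ remains informative.

\subsection{The MCM and MMCM Tests Revisited}

The following proposition, proved in Appendix \ref{app:mmcm}, expresses the Mahalanobis statistic through cycles.

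\begin{ppn}\label{ppn:mmcm}
Let $b=2$. Under every regular alternative, including the null,
\begin{equation}\label{eq:mmcm}
\frac{S_{K,N}-\binom K2}{K}=\frac2n(C_2-\mu_2)+\frac{n+1}{n(n-1)}(C_1-\mu_1)+o_P(1).
\end{equation}
The upper limit of the power of the MCM test, and of the MMCM test, is at most $\beta_{\alpha,2}(\bm\tau(\Pi))<1$.
\end{ppn}

The chi-squared cutoff that is valid for fixed $K$ therefore needs care. For $n=2$ the limit in \eqref{eq:mmcm} is $C_2+\frac32C_1-1$, and a nominal level of $0.05$ gives a limiting level of about $0.10$.

The comparison is simplest if $n\to\infty$ after $K\to\infty$. Take alternatives with $\sqrt n\,\tau_1\to t_1$ and $n\tau_2\to t_2$. By Theorem \ref{thm:cycles}, \eqref{eq:mmcm} and the normal approximation to the Poisson law, the powers of the MCM and MMCM tests tend to
\[
\Phi\big(t_1/\sqrt2-z_{1-\alpha}\big)\qquad\text{and}\qquad\Phi\big(t_2/2-z_{1-\alpha}\big),
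\]
respectively. The MMCM test is thus better exactly when $t_2>\sqrt2\,t_1$. Since $\tau_2\le\lambda_1\tau_1$, this forces $n\lambda_1^2>2$ for large $n$. So in this limit, whenever the MMCM test beats the MCM test, the test in Theorem \ref{thm:cons}(a) has power one on the same matching.

With one nonzero eigenvalue and $\alpha=0.05$, the two power curves cross at $\Phi(1-z_{0.95})\approx0.26$. The simulations in \cite[Table 2(a)]{AMBZ} show a crossing near this value, although their design is outside the scope of our theorems.

\section{Discussion}

For many small classes, the worst-case power of matching is determined by the spectrum of the Henze--Penrose operator. One round of matching has a sharp threshold, and further rounds lower it by an explicit amount while keeping the exact null distribution.

The upper bounds on power concern tests based on the count array with a fixed block size. They do not limit tests that use the full data, as Theorem \ref{thm:cons}(b) shows. The threshold is sharp in the maximin sense, and for each alternative in Corollary \ref{cor:two}. We do not claim that every alternative below it is undetectable, and the results for block models in \cite{BMNN} suggest that some with many types can be detected.

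Our assumptions leave out unequal class sizes, sizes that grow with $K$, and continuous Gaussian random effects, whose likelihood ratios are unbounded. We have also not constructed an estimator of the types above the threshold.

\appendix

\section{Proofs from Section \ref{sec:tests}}

Throughout the appendices, $c$ and $C$ denote positive constants that do not depend on $K$.

\subsection{A Law of Large Numbers for Blocks}

\begin{lem}\label{lem:short}
Under any alternative and for every $\varepsilon>0$, the fraction of blocks with diameter greater than $\varepsilon$ tends to zero in probability.
\end{lem}

\begin{proof}
We use induction on the rounds. The claim is trivial for singletons. Suppose it holds for the current groups, and fix $\varepsilon,\eta>0$. By separability, there are Borel sets $D_1,\ldots,D_J$ of diameter at most $\varepsilon$ whose union has $\phi$-measure at least $1-\eta$. Call a group good if it has diameter at most $\varepsilon$ and meets some $D_j$, and assign it to one such set. By the induction hypothesis and the law of large numbers over classes, the fraction of groups that are not good is at most $\eta+o_P(1)$.

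Two good groups assigned to the same set have a union of diameter at most $3\varepsilon$. Suppose two matched pairs of good groups both had weight greater than $3\varepsilon$ and were assigned to the same unordered pair of sets. Pairing the four groups within their sets would then lower the total weight. So at most $J^2$ matched pairs of good groups have weight greater than $3\varepsilon$. As $\varepsilon$ and $\eta$ are arbitrary, the induction is complete.
\end{proof}

Now let each observation carry a mark $Y_i$ in a finite set. Suppose that, given the effects, the pairs $\zeta_i=(Y_i,Z_i)$ are independent, with law $P_\theta$ in a class with effect $\theta$. Put $\bar P:=\int P_\theta\,\Pi(\mathrm d\theta)$.

\begin{lem}\label{lem:lln}
Assume $P_\theta\le C\bar P$ for all $\theta$. Let $u_1,\ldots,u_b$ be bounded measurable functions, and put $\bar u_t(z):=\E_{\bar P}[u_t(\zeta)\mid Z=z]$. Then
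\[
M(u):=\frac1m\sum_{B}\frac1{b!}\sum_{(i_1,\ldots,i_b)}\prod_{t=1}^bu_t(\zeta_{i_t})\xrightarrow{P}\int\prod_{t=1}^b\bar u_t\,\mathrm d\phi ,
\]
where the sums run over the blocks $B$ and the orderings of $B$.
\end{lem}

\begin{proof}
We first treat $M(\bar u)$. If the $\bar u_t$ are Lipschitz, Lemma \ref{lem:short} gives
\[
M(\bar u)=\frac1N\sum_i\prod_t\bar u_t(Z_i)+o_P(1),
\]
which has the stated limit. In general, approximate $\bar u_t$ in $L^1(\phi)$ by a Lipschitz function $v_t$ with the same bound. Each observation lies in one block, so $\E|M(\bar u)-M(v)|\le C\sum_t\|\bar u_t-v_t\|_{L^1(\phi)}$. Thus $M(\bar u)$ has the stated limit in general.

It remains to show that $\P(E)\to0$, where $E:=\{|M(u)-M(\bar u)|>\eta\}$ and $\eta>0$ is fixed. Let $\mathbb Q$ be the law under which the $\zeta_i$ are i.i.d.\ from $\bar P$. Under $\mathbb Q$, given the $Z_i$ and the uniform variables, the blocks are fixed and the marks are independent. Hoeffding's inequality gives $\mathbb Q(E)\le2e^{-c_0N}$ for some $c_0>0$.

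The mutual information $I(\theta;\zeta)$ is finite, and it is the supremum of $I(\tilde\theta;\zeta)$ over finite-valued functions $\tilde\theta$ of $\theta$. Given $\varepsilon>0$, choose $\tilde\theta$ with $I(\theta;\zeta\mid\tilde\theta)\le\varepsilon$. Let $\tilde\P$ be the model in which $P_\theta$ is replaced by $\E[P_\theta\mid\tilde\theta]$. Then $\KL(\P\,\|\,\tilde\P)\le\varepsilon N$.

Let $\pi$ be the law of $\tilde\theta$, and $\hat\pi$ its empirical law over the classes. The event $E$ is symmetric in the observations. Hence $\tilde\P(E\mid\hat\pi)$ is the probability of $E$ for $N$ i.i.d.\ pairs $(\tilde\theta,\zeta)$, conditioned on their first coordinates having empirical law $\hat\pi$. The method of types gives
\[
\tilde\P(E\mid\hat\pi)\le2N^{C}e^{N\KL(\hat\pi\|\pi)-c_0N},\qquad
\tilde\P\big(\KL(\hat\pi\|\pi)>c_0/2\big)\le N^{C}e^{-c_0K/2},
\]
where $C$ may depend on $\varepsilon$. So $\tilde\P(E)\le e^{-c_0K/3}$ for large $K$. By the entropy inequality,
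\[
\P(E)\le\frac{\KL(\P\,\|\,\tilde\P)+\log2}{\log(1/\tilde\P(E))}\le\frac{3n\varepsilon}{c_0}+o(1).
\]
Since $c_0$ does not depend on $\varepsilon$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycles}}\label{app:cycles}

The next lemma converts the law of large numbers into asymptotics for events of polynomially small probability. Write $\theta(i)$ for the effect of the class of observation $i$.

\begin{lem}\label{lem:tag}
Let $\Pi$ be regular. Fix a set $S$ of $e$ observations and a partition $\mathcal S$ of $S$ into $v$ parts. Let $E_{\mathcal S}$ be the event that the blocks induce exactly $\mathcal S$ on $S$. Then $\P(E_{\mathcal S})=O(N^{v-e})$. If the parts are pairs $\{i_t,j_t\}$, $t\in[v]$, then
\[
N^v\,\P(E_{\mathcal S})\to(b-1)^v\,\E\prod_{t=1}^vW\big(\theta(i_t),\theta(j_t)\big).
\]
\end{lem}

\begin{proof}
Use the notation of Definition \ref{def:reg}, and let $\sigma(i)$ index the set containing $\theta(i)$. Generate an observation with effect $\theta\in\Theta_\sigma$ as follows. With probability $\delta$ it is \emph{free}, has mark $\sigma$, and is drawn from $\nu_\sigma$. Otherwise it has mark $0$ and is drawn from $(F_\theta-\delta\nu_\sigma)/(1-\delta)$. The joint laws of mark and observation satisfy
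\begin{equation}\label{eq:dom}
P_\theta\le\delta^{-2}P_{\theta'}\qquad\text{for }\theta,\theta'\in\Theta_\sigma .
\end{equation}
In particular, Lemma \ref{lem:lln} applies.

Condition throughout on the effects of the classes that meet $S$. Let $\P'$ be the law conditioned further on all observations in $S$ being free. By \eqref{eq:dom}, the law of $(\zeta_i)_{i\le N}$ under $\P'$ is at most a constant times its unconditional law. So Lemma \ref{lem:lln} also holds under $\P'$.

For $i\in S$, put $\rho_i:=\mathrm dF_{\theta(i)}/\mathrm d\nu_{\sigma(i)}\le\delta^{-1}$. By a change of measure, the conditional probability of $E_{\mathcal S}$ is $\E'[\bm1_{E_{\mathcal S}}\prod_{i\in S}\rho_i(Z_i)]$. Given all effects and marks, free observations with the same mark are exchangeable. We may therefore average over the set $\mathcal I$ of mark-preserving injections $\iota:S\to[N]$. The probability becomes
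\begin{equation}\label{eq:avg}
\E'\Bigg[\frac1{|\mathcal I|}\sum_{\iota\in\mathcal I}\bm1_{E_{\iota(\mathcal S)}}\prod_{i\in S}\rho_i(Z_{\iota(i)})\Bigg].
\end{equation}

By independence of the classes, $N^{-e}|\mathcal I|\to\prod_{i\in S}\delta p_{\sigma(i)}$ in probability. Also $|\mathcal I|\ge cN^e$ outside an event of exponentially small probability. The sum in \eqref{eq:avg} is at most $\delta^{-e}m^vb^e$, and the average is always at most $\delta^{-e}$. This proves the bound $O(N^{v-e})$, uniformly in the conditioned effects.

If the parts are pairs, the sum in \eqref{eq:avg} equals
\[
\prod_{t=1}^v\ \sum_{(i,j)}\bm1\{Y_i=\sigma(i_t),\,Y_j=\sigma(j_t)\}\,\rho_{i_t}(Z_i)\rho_{j_t}(Z_j)+O(N^{v-1}).
\]
Here $(i,j)$ runs over the $N(b-1)$ ordered pairs of distinct observations that share a block, and the error accounts for terms that use a block twice. Now
\[
\E_{\bar P}\big[\bm1\{Y=\sigma(i)\}\rho_i(Z)\mid Z=z\big]=\delta p_{\sigma(i)}\,g_{\theta(i)}(z).
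\]
Apply Lemma \ref{lem:lln} with all but two of the functions equal to one. The $t$th factor, divided by $N$, converges in probability to
\[
(b-1)\,\delta^2p_{\sigma(i_t)}p_{\sigma(j_t)}\,W(\theta(i_t),\theta(j_t)).
\]
The factors $\delta p_\sigma$ cancel against $|\mathcal I|$. Bounded convergence, first in \eqref{eq:avg} and then over the effects, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycles}]
Consider a fixed bipartite multigraph with $v'$ class vertices, $v$ block vertices, $e$ edges and no isolated vertices. By Lemma \ref{lem:tag} and exchangeability of the classes, its expected number of copies is
\begin{equation}\label{eq:excess}
O(N^{v'+v-e}).
\end{equation}

The factorial moment $\E\prod_{l\le k}(C_l)_{r_l}$ is the expected number of ordered tuples of distinct cycles, of which $r_l$ pass through $l$ classes. If two of the cycles share a vertex, the union of the tuple has more edges than vertices. Such tuples contribute $o(1)$ by \eqref{eq:excess}.

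A cycle through $l$ classes is described by listing its classes and choosing an ordered pair of distinct observations in each. The second observation of each class must share a block with the first observation of the next, and these $l$ blocks must be distinct. Every cycle has $2l$ descriptions. With indices taken modulo $l$,
\[
\E\prod_{t=1}^lW(\theta_t,\theta_{t+1})=1+\tau_l(\Pi).
\]
For $l=1$ this holds because $W$ is a Gram kernel. By Lemma \ref{lem:tag}, the contribution of vertex-disjoint tuples is therefore asymptotic to
\[
\prod_{l\le k}\Bigg[\frac{(Kn(n-1))^l}{2l}\Big(\frac{b-1}N\Big)^l(1+\tau_l(\Pi))\Bigg]^{r_l}=\prod_{l\le k}\big[\mu_l(1+\tau_l(\Pi))\big]^{r_l}.
\]
These are the factorial moments of the asserted Poisson law, and they determine it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}

\begin{lem}\label{lem:mono}
Let $\Pi$ be regular with $\tau_l(\Pi)\ge\tau_l$ for $l\le k$. The power of the level $\alpha$ test based on $T_k(\bm\tau)$ has a limit, which is at least $\beta_{\alpha,k}(\bm\tau)$. Equality holds if $\bm\tau=\bm\tau(\Pi)$.
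\end{lem}

\begin{proof}
The cycle counts are discrete, so the convergence in Theorem \ref{thm:cycles} holds in total variation. The exact test therefore converges pointwise to the test based on $T_k(\bm\tau)$ and calibrated under $\mathbf Q_{\bm0}$. Up to an additive constant, $T_k(\bm\tau)$ is the log-likelihood ratio of the first $k$ coordinates. So the limit is a Neyman--Pearson test. It is nondecreasing in each $C_l$, and Poisson laws increase stochastically with their means.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Both level statements follow from the union bound.

In (a), the condition $\kappa\lambda_1^2\ge1$ gives $\tau_l(\Pi)\ge\tau_l^*$ for all $l$. By Lemma \ref{lem:mono}, the lower limit of the power is at least $1-1/i$ for every $i$.

In (b), put $\chi:=\tau_1(\Pi)>0$, fix $j$, and let $\mu:=(n-1)(2^j-1)/2$. The $j$th test has the limiting power of the level $\alpha2^{-j}$ Neyman--Pearson test of $\Poi(\mu)$ against $\Poi((1+\chi)\mu)$. The cutoff $(1+\chi/2)\mu$ makes both error probabilities at most $e^{-c\mu}$, with $c$ depending only on $\chi$. For large $j$ this is less than $\alpha2^{-j}$, so the limiting power is at least $1-e^{-c\mu}$. Let $j\to\infty$.
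\end{proof}

\section{Proof of Theorem \ref{thm:env}}\label{app:env}

The last assertion of the theorem follows from Lemma \ref{lem:mono}. For the first, let $e$ be a unit eigenfunction of mean zero for $\lambda_1$, and take $f=1+\varepsilon\,e\otimes e$ in (H). Expansion gives
\[
1+\frac{b\varepsilon^2}{2r^2}\big(1-r+(b-1)\lambda_1^2\big)+O(\varepsilon^3)\le1 .
\]
Hence $(b-1)\lambda_1^2\le r-1<1/(n-1)$, that is, $\kappa\lambda_1^2<1$. By \eqref{eq:kakutani}, $\beta_\alpha(\bm\tau(\Pi))<1$.

The bound on the power is proved in three steps. We find an exact formula for a conditional second moment, compute its limit, and show that the cycles account for all of it.

\subsection{An Exact Second Moment Formula}

Let $\hat p$ be the empirical distribution of the class types. The \emph{pattern} of a block is the multiset of its $b$ types. Let $\bm c$ record the number of blocks with each pattern. Let $\hat\gamma$ be the exchangeable law on $[q]^b$ whose pattern has distribution $\bm c/m$. Each marginal of $\hat\gamma$ is $\hat p$. The law of large numbers and Lemma \ref{lem:lln}, with the type as the mark, give
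\begin{equation}\label{eq:good}
(\hat p,\hat\gamma)\xrightarrow{P}(p,\gamma).
\end{equation}

Given the vector $\bm\theta$ of class types, the law of the partition is invariant under all type-preserving permutations of the observations. These act transitively on the partitions with a given $\bm c$. So, given $\bm\theta$ and $\bm c$, the partition is uniform among those with pattern counts $\bm c$. Its density relative to the null law is
\[
L_{\bm\theta}:=\frac{\bm1\{\text{the pattern counts under }\bm\theta\text{ equal }\bm c\}}{\P_0(\text{the pattern counts under }\bm\theta\text{ equal }\bm c)}.
\]
The law of $\bm c$ depends on $\bm\theta$ only through $\hat p$. Therefore the density given $(\hat p,\bm c)$ is the average $L_{\hat p,\bm c}$ of $L_{\bm\theta}$ over all $\bm\theta$ with proportions $\hat p$. This average is a function of $\bm A$.

Let $\bm\theta$ and $\bm\theta'$ be independent and uniform among such vectors, and let $\bm X$ be their $q\times q$ contingency table. Separately, color the $N$ slots $[m]\times[b]$ twice, independently and uniformly, each time with color proportions $\hat p$. Let $\bm X^*$ be the contingency table of these two colorings. Let $G$ be the event that both colorings have pattern counts $\bm c$.

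Suppose $\bm X=x$, and place the observations in the slots uniformly at random. The two induced colorings then have the law of the slot colorings conditioned on $\bm X^*=nx$. Thus $\E_0L_{\bm\theta}L_{\bm\theta'}=\P(G\mid\bm X^*=nx)/\P(G)$. By Bayes' formula,
\begin{equation}\label{eq:second}
\E_0L_{\hat p,\bm c}^2=\sum_x\frac{\P(\bm X=x)}{\P(\bm X^*=nx)}\;\P(\bm X^*=nx\mid G),
\end{equation}
where $x$ ranges over the tables with both margins equal to $K\hat p$.

\subsection{The Limit of the Second Moment}

We use the lattice local limit theorem \cite[Section 22]{BR} in the following form. Let $\mathcal V\subset\mathbb Z^D$ be a finite set whose differences generate $\mathbb Z^D$. Let $U$ be a sum of $m$ i.i.d.\ vectors with support $\mathcal V$ and covariance $\Sigma$. Then
\[
m^{D/2}\,\P(U=y)-\varphi_\Sigma\big((y-\E U)/\sqrt m\big)\to0
\]
uniformly in $y\in\mathbb Z^D$, where $\varphi_\Sigma$ is the centered normal density. The convergence is also uniform over laws whose atoms are bounded below, since the characteristic function bounds in the proof are uniform on this compact set.

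\begin{lem}\label{lem:second}
Assume \textup{(H)}. Along every deterministic sequence with $(\hat p,\hat\gamma)\to(p,\gamma)$,
\[
\E_0L_{\hat p,\bm c}^2\to\prod_{i,j=1}^{q-1}(1-\kappa\lambda_i\lambda_j)^{-1/2}=\exp\Big(\sum_{l\ge1}\mu_l\,\tau_l(\Pi)^2\Big).
\]
For each $\eta>0$, the terms of \eqref{eq:second} with $\|x/K-\hat p\otimes\hat p\|\ge\eta$ sum to $o(1)$.
\end{lem}

\begin{proof}
The two expressions for the limit agree by the series for $\log(1-z)$. Put $d:=(q-1)^2$, $\bar x:=x/K$ and $D(\bar x):=\KL(\bar x\,\|\,\hat p\otimes\hat p)$. Both $\bm X$ and $\bm X^*$ are hypergeometric tables. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\frac{\P(\bm X=x)}{\P(\bm X^*=nx)}=(1+o(1))\,n^{d/2}e^{(N-K)D(\bar x)},
\end{equation}
uniformly when the entries of $\bar x$ are bounded away from zero. For all $x$, the ratio is at most $N^Ce^{(N-K)D(\bar x)}$.

To handle the last factor in \eqref{eq:second}, color the $m$ blocks by i.i.d.\ pairs $(w,w')$ with law $\hat\gamma\otimes\hat\gamma$. Denote this law by $\mathbb Q$. Since $\hat\gamma$ is exchangeable, $\mathbb Q(\,\cdot\mid G)=\P(\,\cdot\mid G)$. If there are $d_0+1$ patterns, then $\mathbb Q(G)$ is of order $m^{-d_0}$, because $\bm c$ is the mean of the pattern counts.

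\smallskip
\emph{Large deviations.} Let $x^0\ne p\otimes p$ be a coupling of $p$ with itself, with density $f$. Put $h:=(f+\varepsilon)^{1/r}$. By (H) and $1/r>1-1/n$, for small $\varepsilon$ we have
\[
b\langle x^0,\log h\rangle-\log\E_{\gamma\otimes\gamma}\prod_th(w_t,w_t')>b\Big(1-\frac1n\Big)\KL(x^0\,\|\,p\otimes p).
\]
For this $h$, the inequality persists with a positive margin when $(x^0,p,\gamma)$ is replaced by any nearby $(\bar x,\hat p,\hat\gamma)$. Markov's inequality gives
\[
\mathbb Q(\bm X^*=nx)\le e^{-N\langle\bar x,\log h\rangle}\Big(\E_{\hat\gamma\otimes\hat\gamma}\prod_th(w_t,w_t')\Big)^m .
\]
Since $N-K=mb(1-1/n)$, the terms of \eqref{eq:second} with $\bar x$ near $x^0$ are at most $N^Ce^{-cm}$. By compactness, such a bound holds for all terms with $\|\bar x-\hat p\otimes\hat p\|\ge\eta$. There are polynomially many terms, so the second assertion of the lemma follows.

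\smallskip
\emph{The central range.} Choose an orthonormal basis $e_1,\ldots,e_{q-1}$ of the mean zero functions in $L^2(\hat p)$ such that
\[
\E_{\hat\gamma}\,e_i(w_1)e_j(w_2)=\hat\lambda_i\bm1\{i=j\},\qquad\hat\lambda_1\ge\cdots\ge\hat\lambda_{q-1}.
\]
The two-dimensional marginal of $\gamma$ is $p_\sigma p_{\sigma'}W(\sigma,\sigma')$, so $\hat\lambda_i\to\lambda_i$. Define
\[
\xi_{ij}:=\sqrt K\,\langle\bar x,e_i\otimes e_j\rangle,\qquad
V_{ij}:=\sum_{t=1}^be_i(w_t)e_j(w_t'),\qquad
v_{ij}:=1+(b-1)\hat\lambda_i\hat\lambda_j .
\]
Under $\hat\gamma\otimes\hat\gamma$, the $V_{ij}$ are centered and uncorrelated, with variances $bv_{ij}$. They are also uncorrelated with every function of $w$ alone or of $w'$ alone. On $G$, we have $\bm X^*=nx$ exactly when the sum of $V$ over the blocks equals $\sqrt{nN}\,\xi$.

The vector $\xi$ ranges over points of a translated lattice in $\mathbb R^d$. Its cells have diameter $O(K^{-1/2})$ and volume $\omega K^{-d/2}$, where $\omega$ is bounded away from $0$ and $\infty$. By Taylor's theorem, when $\|\xi\|/\sqrt K$ is small,
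\begin{equation}\label{eq:taylor}
KD(\bar x)=\tfrac12\|\xi\|^2+O\big(\|\xi\|^3/\sqrt K\big).
\end{equation}

To each block attach the following vector in $\mathbb Z^{2d_0+d}$. It lists the pattern indicators of $w$ and of $w'$, omitting the pattern $\{q,\ldots,q\}$. It also lists the numbers $\#\{t:w_t=\sigma,w_t'=\sigma'\}$ for $\sigma,\sigma'<q$. Taking one or both of $w,w'$ equal to $(q,\ldots,q)$ gives zero and the first $2d_0$ unit vectors. Taking $w=(\sigma,q,\ldots,q)$ and $w'=(\sigma',q,\ldots,q)$ then generates the other unit vectors. So the local limit theorem applies.

The normal density factorizes, because $V$ is uncorrelated with the pattern indicators. Dividing by $\mathbb Q(G)$ gives, uniformly for bounded $\xi$,
\begin{equation}\label{eq:llt}
\P(\bm X^*=nx\mid G)=(1+o(1))\frac{\omega}{(2\pi N)^{d/2}}\prod_{i,j}v_{ij}^{-1/2}\exp\Big(-\frac{n\xi_{ij}^2}{2v_{ij}}\Big).
\end{equation}

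For $\|\xi\|\le\eta\sqrt K$, tilt the law of each block by $e^{\langle y,V\rangle}$, where $y_{ij}:=\xi_{ij}/(\sqrt Kv_{ij})$. We have
\[
\log\E e^{\langle y,V\rangle}\le\frac b2\sum_{i,j}v_{ij}y_{ij}^2+C\|y\|^3 .
\]
Under the tilted law, each point probability of the sum of the block vectors is at most $Cm^{-d_0-d/2}$, again by the local limit theorem. Undoing the tilt and dividing by $\mathbb Q(G)$ gives
\begin{equation}\label{eq:mid}
\P(\bm X^*=nx\mid G)\le CN^{-d/2}\exp\Big(-\sum_{i,j}\frac{n\xi_{ij}^2}{2v_{ij}}+C\eta\|\xi\|^2\Big),
\end{equation}
with $C$ independent of small $\eta$.

The inequality $\kappa\lambda_1^2<1$ says that $n/v_{ij}-(n-1)$ has a positive limit for all $i,j$. Choose $\eta$ small. By \eqref{eq:stirling}, \eqref{eq:taylor} and \eqref{eq:mid}, the terms of \eqref{eq:second} with $\|\xi\|\le\eta\sqrt K$ are at most $CK^{-d/2}e^{-c\|\xi\|^2}$. Their sum is thus a dominated Riemann sum. By \eqref{eq:llt}, it differs by $o(1)$ from
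\[
\prod_{i,j}\int_{\mathbb R}\frac{1}{\sqrt{2\pi v_{ij}}}\exp\Big(-\frac{z^2}2\Big(\frac n{v_{ij}}-n+1\Big)\Big)\mathrm dz=\prod_{i,j}\big(n-(n-1)v_{ij}\big)^{-1/2}.
\]
Finally, $n-(n-1)v_{ij}\to1-\kappa\lambda_i\lambda_j$.
\end{proof}

\subsection{Conditioning on Short Cycles}

This step is the small subgraph conditioning argument \cite{Jan}. By \eqref{eq:good}, there is a sequence $\varepsilon_K\to0$ such that $\|\hat p-p\|+\|\hat\gamma-\gamma\|\le\varepsilon_K$ with probability tending to one. Condition the alternative on this event, and let $L$ be the resulting density of $\bm A$ relative to the null. This changes the power of every test by $o(1)$.

Write $\tau_l=\tau_l(\Pi)$. Since $L$ is a mixture of the $L_{\hat p,\bm c}$, Jensen's inequality and Lemma \ref{lem:second} give
\[
\limsup_K\E_0L^2\le\exp\Big(\sum_{l\ge1}\mu_l\tau_l^2\Big).
\]
Put $L^{(k)}:=\E_0[L\mid C_1,\ldots,C_k]$. By Theorem \ref{thm:cycles}, as a function of the cycle counts it converges pointwise to $\prod_{l\le k}(1+\tau_l)^{C_l}e^{-\mu_l\tau_l}$. Fatou's lemma gives $\liminf_K\E_0(L^{(k)})^2\ge\exp(\sum_{l\le k}\mu_l\tau_l^2)$. Therefore
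\[
\lim_{k\to\infty}\limsup_{K\to\infty}\E_0\big(L-L^{(k)}\big)^2=0 .
\]

Let $(\psi_K)$ be a level $\alpha$ sequence, and put $\psi_K^{(k)}:=\E_0[\psi_K\mid C_1,\ldots,C_k]$. This test has the same level as $\psi_K$, and
\[
\E_0[\psi_KL]\le\E_0\big[\psi_K^{(k)}L\big]+\big(\E_0(L-L^{(k)})^2\big)^{1/2}.
\]
By Theorem \ref{thm:cycles} and the Neyman--Pearson lemma, the upper limit of the first term is at most $\beta_{\alpha,k}(\bm\tau(\Pi))\le\beta_\alpha(\bm\tau(\Pi))$. Letting $k\to\infty$ completes the proof. \qed

\section{Remaining Proofs from Section \ref{sec:power}}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:two}}\label{app:main}

On the cube $\{-1,1\}^J$ with the uniform measure, let $\mathsf N_\varrho h(z):=\E h(\sigma)$, where the $\sigma_i$ are independent signs with means $\varrho z_i$. Bonami's inequality \cite{Bon} states that, for $0\le\varrho\le1$,
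\begin{equation}\label{eq:bonami}
\|\mathsf N_\varrho h\|_b\le\|h\|_{1+(b-1)\varrho^2}.
\end{equation}

Choose mutually singular distributions $G_z$ on $\mathcal X$, indexed by $z\in\{-1,1\}^J$. For $\lambda\in(0,1)$, let $\Pi_{J,\lambda}$ be the uniform law on $\{-1,1\}^J$, with
\[
F_\sigma:=\sum_z\Big(\prod_{i=1}^J\frac{1+\sqrt\lambda\,\sigma_iz_i}2\Big)G_z .
\]
Its Henze--Penrose operator is $\mathsf N_\lambda$. Hence $\lambda_1=\lambda$ and $\tau_l=(1+\lambda^l)^J-1$. Under $\gamma$, the types $w_1,\ldots,w_b$ are conditionally i.i.d.\ given a uniform $z$, and their coordinates are independent signs with means $\sqrt\lambda z_i$. In particular, $\gamma$ is positive.

\begin{lem}\label{lem:H}
The alternative $\Pi_{J,\lambda}$ satisfies \textup{(H)} if $\kappa\lambda<1$. For $J=1$, it satisfies \textup{(H)} if $\kappa\lambda^2<1$.
\end{lem}

\begin{proof}
For the first claim, take $r=1+(b-1)\lambda$, which is less than $n/(n-1)$. By \eqref{eq:bonami} on the cube of dimension $2J$,
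\[
\E\prod_tf(w_t,w_t')^{1/r}=\|\mathsf N_{\sqrt\lambda}f^{1/r}\|_b^b\le\|f^{1/r}\|_r^b=1 .
\]

For $J=1$, every coupling has a density of the form $f(\sigma,\sigma')=h(\sigma\sigma')$, where $h$ has mean one. Given $z$ and $z'$, the products $w_tw_t'$ are independent signs with mean $\lambda zz'$. Take $r=1+(b-1)\lambda^2<n/(n-1)$. The expectation is then $\|\mathsf N_\lambda h^{1/r}\|_b^b$, which is at most one by \eqref{eq:bonami}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) If $\lambda_1(\Pi)\ge\lambda$, then $\tau_l(\Pi)\ge\lambda^l$ for all $l$. By Lemma \ref{lem:mono}, the test based on $T_k(\bm\tau_\lambda)$ has limiting power at least $\beta_{\alpha,k}(\bm\tau_\lambda)$ against every such $\Pi$. So the maximin power is at least $\beta_\alpha(\bm\tau_\lambda)$. If $\kappa\lambda^2\ge1$, this is one by \eqref{eq:kakutani}. If $\kappa\lambda^2<1$, apply Lemma \ref{lem:H} and Theorem \ref{thm:env} to $\Pi_{1,\lambda}$. They give the matching upper bound $\beta_\alpha(\bm\tau_\lambda)<1$.

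(b) The lower bound is Lemma \ref{lem:mono} with $k=1$. For the upper bound, take $\Pi_{J,\lambda}$ with $\lambda=(1+\chi)^{1/J}-1$. Then $\tau_1=\chi$, and $\lambda\to0$ as $J\to\infty$. For large $J$, Theorem \ref{thm:env} applies by Lemma \ref{lem:H}. Moreover, $\tau_l\le\chi\lambda^{l-1}$, so $\sum_{l\ge2}\mu_l\tau_l^2\to0$. The laws of the coordinates $l\ge2$ under $\mathbf Q_{\bm\tau}$ and $\mathbf Q_{\bm0}$ have chi-squared divergence
\[
\exp\Big(\sum_{l\ge2}\mu_l\tau_l^2\Big)-1\to0 .
\]
Hence $\beta_\alpha(\bm\tau(\Pi_{J,\lambda}))$ converges to the Neyman--Pearson power for the first coordinate alone.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Here $g_\pm=1\pm h$ for a function $h$ with $\int h\,\mathrm d\phi=0$ and $\int h^2\,\mathrm d\phi=\lambda$. So $W(\sigma,\sigma')=1+\lambda\sigma\sigma'$, $\bm\tau(\Pi)=\bm\tau_\lambda$, and $\gamma(w)=(1+\lambda w_1w_2)/4$. The case $\lambda=0$ is trivial. If $(n-1)\lambda^2\ge1$, part (a) follows from Theorem \ref{thm:cons}(a). Otherwise $(p,\gamma)$ is the same as for $\Pi_{1,\lambda}$, so (H) holds and Theorem \ref{thm:env} gives part (a).

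For part (b), condition on $(\hat p,\bm c)$ along a sequence as in Lemma \ref{lem:second}. The matrix $\hat{\bm\theta}\hat{\bm\theta}^\top$ has Frobenius norm $K$. By the Cauchy--Schwarz inequality,
\[
\E\langle\hat{\bm\theta},\bm\theta\rangle^2
=\E_0\big\langle\hat{\bm\theta}\hat{\bm\theta}^\top,\E_{\bm\theta}[L_{\bm\theta}\bm\theta\bm\theta^\top]\big\rangle
\le K\Big(\E_{\bm\theta,\bm\theta'}\big[\langle\bm\theta,\bm\theta'\rangle^2\,\E_0L_{\bm\theta}L_{\bm\theta'}\big]\Big)^{1/2}.
\]
The last expectation is the sum \eqref{eq:second} with each term multiplied by $\langle\bm\theta,\bm\theta'\rangle^2\le K^2$. On the terms with $\|x/K-\hat p\otimes\hat p\|<\eta$, this factor is at most $(C\eta+o(1))^2K^2$. By Lemma \ref{lem:second}, the expectation is $o(K^2)$. So $\E\langle\hat{\bm\theta},\bm\theta\rangle^2=o(K^2)$, and \eqref{eq:good} removes the conditioning.
\end{proof}

\subsection{Proof of Proposition \ref{ppn:mmcm}}\label{app:mmcm}

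For $K\ge4$, the space of vectors indexed by pairs $s<t$ splits into three inequivalent irreducible representations of the symmetric group. They are the constants, the vectors $(y_s+y_t)$ with $\sum_sy_s=0$, and the orthogonal complement of these two. Let $\mathsf P_0,\mathsf P_1,\mathsf P_2$ be the corresponding projections. The matrix $\mathrm{Cov}_0(\bm a)$ commutes with permutations of the classes, so it acts as a scalar on each subspace. We have
\[
\sum_{s<t}a_{st}=\frac N2-C_1,\qquad\sum_{t\ne s}a_{st}=n-2a_{ss},\qquad\sum_{s<t}a_{st}^2=\frac N2-C_1+2C_2 .
\]
It follows that
\begin{equation}\label{eq:S}
S_{K,N}=\frac{(C_1-\E_0C_1)^2}{\Var_0C_1}+\frac{\sum_s(a_{ss}-C_1/K)^2}{\E_0a_{11}^2-\E_0a_{11}a_{22}}+\frac{\|\mathsf P_2\bm a\|^2}{\Lambda},
\end{equation}
where $\Lambda:=\E_0a_{12}^2-2\E_0a_{12}a_{13}+\E_0a_{12}a_{34}$.

In a uniform matching, a given pair is present with probability $1/(N-1)$. Two given disjoint pairs are present with probability $1/((N-1)(N-3))$. Hence
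\[
\Lambda=\frac{n^2(N-2)}{(N-1)(N-3)},\qquad\E_0a_{11}^2-\E_0a_{11}a_{22}=\frac{n-1}{2K}+O(K^{-2}).
\]

The first term of \eqref{eq:S} is $O_P(1)$, since $\Var_0C_1\to\mu_1$. By \eqref{eq:excess}, with probability tending to one every $a_{ss}$ is at most one. On this event $\sum_sa_{ss}^2=C_1$, and the second term is $2KC_1/(n-1)+O_P(1)$. For the third term,
\[
\|\mathsf P_0\bm a\|^2=\frac{(N/2-C_1)^2}{\binom K2}=\frac{n^2}2+O_P(K^{-1}),\qquad
\|\mathsf P_1\bm a\|^2=\frac{4\sum_s(a_{ss}-C_1/K)^2}{K-2}=O_P(K^{-1}).
\]
Combining these estimates gives
\[
S_{K,N}=\frac{N-2}{n^2}\Big(\frac N2-C_1+2C_2-\frac{n^2}2\Big)+\frac{2K}{n-1}C_1+O_P(1).
\]
This rearranges to \eqref{eq:mmcm}, with $\mu_1=(n-1)/2$ and $\mu_2=(n-1)^2/4$.

On the same event, \eqref{eq:S} is a deterministic function of $(C_1,C_2)$. The MCM statistic is a function of $C_1$. Theorem \ref{thm:cycles} and the Neyman--Pearson lemma therefore bound the upper limit of both powers by $\beta_{\alpha,2}(\bm\tau(\Pi))$. This is less than one because the two limiting Poisson laws are equivalent. \qed

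\end{document}
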